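# WHEN ARE ALL BLOCKS IDENTIFIED AT ONCE? OUTLIERS AND JOINT FRACTIONAL COVERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A fitted task can be accurate on most inputs and arbitrarily wrong on the rest. For independent latent blocks and known task supports, we determine how often such failures leave any block of the representation mixed. For every identifying support pattern and every vector of failure probabilities, the worst case lies between $1/45$ and $20$ times the value of one fractional-cover program, capped at one. No union bound over blocks is needed. The same program controls outliers and small signature errors together. It yields specificity bounds for all moments of order at most two, and for latent laws close to a product in total variation. It also determines, within a factor of $20$, the soundness of the two-query direct product test for every distribution of retained coordinates. Partial identification behaves differently: when each block may depend on $k$ factors, the worst-case amplification of failures is $2^{\Theta(k)}$.

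## 1 INTRODUCTION

Every block of a representation can be nearly right while no input has all blocks right. The difference matters whenever the entire code is used, for example to read off all attributes of an image. Anonymous (2027), our source paper, bounds the nuisance variance of one block by a fractional cover of the tasks' mean squared errors. Variances add, so that argument extends directly to the full representation. It says little about a model that fails badly on a few inputs, or whose heads saturate there. Treating such failures block by block leads to a union bound, and $T$ tasks can identify exponentially many blocks. Our question is: *if task $t$ is reliable except on a fraction $\epsilon_t$ of inputs, on what fraction is the whole representation unmixed?*

The answer is a single covering program over ordered pairs of blocks. Theorem 1 gives the upper bound, and Theorem 3 matches it with one smooth fitted model, for every pattern and every error vector. Theorem 4 allows noise on the reliable inputs. Theorem 8 shows that the conclusion depends on full identification. Without it, exponentially rare task failures can spoil a quarter of all inputs.

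**Earlier work and the new part.** Identification by intersecting supports is due to Lachapelle et al. (2023) and Yao et al. (2024). The one-block variance bound is the source paper's, and builds on Efron & Stein (1981) and Madiman & Barron (2007).

The closest simultaneous statements come from property testing. Dinur & Steurer (2014) proved that local agreement on random subsets of coordinates implies exact agreement with a direct product on most inputs. Dinur & Golubev (2019, Theorem 2.5) state this for general finite product domains. Dinur, Filmus & Harsha (2017) treat outputs that depend on several coordinates. Dikstein & Dinur (2019) treat high-dimensional expanders, as do Kaufman & Pham (2026), who use a random exposure argument. The results we know in this line sample the shared coordinates symmetrically or impose expansion conditions on the sampling. A task pattern is an arbitrary list of sets.

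For symmetric random supports, Theorem 1 recovers the known product-domain theorem. We add the optimal rate for every pattern and error vector, the extension to noisy real-valued representations, and the exponential separation for partial identification. Our tools are classical: Doob's inequality, good-$\lambda$ inequalities (Burkholder & Gundy, 1970), Maz'ya's truncation method (see Hajłasz, 2001), the $TT^*$ method for maximal functions, and Hamming syndromes.

## 2 SETUP: OUTLIER SETS AND JOINT COVERS

Let $Z=(Z_1,\dots,Z_B)$, $B\ge2$, have independent blocks, continuous or discrete. A representation is a measurable map $h=(h_1,\dots,h_B)$ with $h_b(z)\in\mathbb R^{d_b}$. Finite codes are regarded as real numbers. Task $t\in[T]$ has support $S_t\subseteq[B]$, true signature $r_t$, fitted signature $\widetilde r_t$, and error
$$e_t(z)=\widetilde r_t(h_{S_t}(z))-r_t(z_{S_t}).$$
Put
$$T_{bc}=\{t:b\in S_t,\ c\notin S_t\},\qquad A_b=\{c:T_{bc}=\varnothing\}.$$
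In the source paper's model, exact signature matching forces $h_b$ to depend only on $z_{A_b}$. The pattern is *identifying* if $A_b=\{b\}$ for every $b$. A map is *blockwise* if its $b$th block depends only on $z_b$.

A *joint cover* is a vector $w\ge0$ satisfying
$$\sum_{t\in T_{bc}}w_t\ge1\qquad\text{for all }b\text{ and all }c\notin A_b. \tag{1}$$
Unit weights always qualify. For $x\ge0$, let $\mathcal J(x)$ be the minimum of $w\cdot x$ over joint covers.

**What a reliable task supplies.** Write $\mathbb E[X;E]=\mathbb E[X1_E]$. Our hypothesis is that there are outlier sets $O_t$ and functions $f_t$ with
$$\mathbb P(O_t)\le\epsilon_t,\qquad \mathbb E\big[\|h_{S_t}(Z)-f_t(Z_{S_t})\|^2;\,O_t^c\big]\le a_t. \tag{2}$$
Nothing is assumed about task $t$ on $O_t$.

Suppose $\widetilde r_t$ has an $L_t$-Lipschitz inverse on the values reached outside $O_t$. Then (2) holds with
$$a_t=L_t^2\,\mathbb E[\|e_t\|^2;O_t^c]. \tag{3}$$
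To see this, condition on $Z_{S_t}$ and on $O_t^c$. Two independent draws have the same true signature. Hence the conditional variance of $h_{S_t}$ is at most $L_t^2$ times that of $e_t$. Take $f_t$ to be the conditional mean.

**The decoder.** We compute conditional expectations and medians by integrating out the remaining independent blocks, so they are defined at every point. Let $\operatorname{med}$ denote the coordinatewise lower median, and set
$$g_b^{\to}=\operatorname{med}(h_b\mid Z_{\le b}),\qquad g_b^{\leftarrow}=\operatorname{med}(h_b\mid Z_{\ge b}),\qquad \phi_b=\operatorname{med}(g_b^{\leftarrow}\mid Z_b). \tag{4}$$
The blockwise map $\Phi=(\phi_1,\dots,\phi_B)$ depends only on $h$ and the latent law.

## 3 THE MIXING ALLOWED BY RARE TASK FAILURES

**Theorem 1 (Simultaneous identification).** *If the pattern is identifying and (2) holds with $a=0$, then*
$$\mathbb P\big(h_b(Z)\ne\phi_b(Z_b)\text{ for some }b\big)\le20\,\mathcal J(\epsilon).$$

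The proof reveals the factors one at a time. While the conditional outlier mass stays small, no block can change its majority value. One martingale tracks that mass for all blocks.

**A setting with one function.** Let $X_1,\dots,X_n$ be independent. Take sets $R_t\subseteq[n]$ and weights $w_t\ge0$ such that $\sum_{t:i\notin R_t}w_t\ge1$ for each $i$. Let $F(X)$ and $F_t(X_{R_t})$ be real functions, and let $O_t$ be events. Define
$$V=\sum_tw_t1_{O_t},\qquad U=\sum_tw_t(F-F_t)^21_{O_t^c}.$$
A subscript $i\in\{0,\dots,n\}$ on $\mathbb E$, $\mathbb P$ or $\operatorname{Var}$ denotes conditioning on $X_{\le i}$. Write $V_i=\mathbb E_iV$, $U_i=\mathbb E_iU$ and $\Delta_i=\mathbb E_i-\mathbb E_{i-1}$.

For measurable $\psi:\mathbb R\to[0,1]$, put $\rho_t=\psi(F)-\psi(F_t)$. If $i\notin R_t$, independence gives $\Delta_i\psi(F_t)=0$. The covering condition therefore gives
$$|\Delta_i\psi(F)|^q\le\sum_tw_t|\Delta_i\rho_t|^q,\qquad q=1,2.$$
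Orthogonality of martingale differences yields
$$\operatorname{Var}_i\psi(F)\le\sum_tw_t\,\mathbb E_i\rho_t^2, \tag{5}$$
a conditional form of the source paper's bound. The triangle inequality yields
$$|\Delta_i\psi(F)|^q\le q\sum_tw_t\big(\mathbb E_{i-1}|\rho_t|^q+\mathbb E_i|\rho_t|^q\big),\qquad q=1,2. \tag{6}$$
Both inequalities hold at every point for every $\psi$. We may therefore choose $\psi$ after fixing a point.

**Lemma 2 (No crossing).** *Suppose $F=F_t$ outside $O_t$ for every $t$. If $V_i(x)\le1/5$ for all $i$, then $\mathbb P(F=F(x))>1/2$.*

*Proof.* Let $\psi$ be the indicator of the value $F(x)$, and put $M_i=(\mathbb E_i\psi(F))(x)$. Since $|\rho_t|\le1_{O_t}$, (5) gives $M_i(1-M_i)\le1/5$. Thus $|M_i-1/2|\ge1/\sqrt{20}>1/5$. By (6) with $q=1$, consecutive values of $M_i$ differ by at most $2/5$. The sequence cannot cross $1/2$, and $M_n=1$. Hence $M_0>1/2$. □

*Proof of Theorem 1.* Enlarge each $O_t$ by a null set so that $h_{S_t}=f_t$ outside it. Fix a joint cover $w$ and put $V=\sum_tw_t1_{O_t}$. With $\eta=1/5$, define
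$$O'=\Big\{\max_i\mathbb E[V\mid Z_{\le i}]>\eta\Big\}\cup\Big\{\max_i\mathbb E[V\mid Z_{\ge i}]>\eta\Big\}. \tag{7}$$
Doob's inequality gives $\mathbb P(O')\le2\,w\cdot\epsilon/\eta$.

Fix $b$ and condition on $Z_{\le b}$. By (1), the tasks containing $b$ satisfy the covering condition for the remaining blocks. Their weighted outlier count is at most $V$. Lemma 2, applied to each scalar coordinate, shows that $h_b=g_b^\to$ outside $O'$. Reversing the order shows that $h_b=g_b^\leftarrow$ outside $O'$.

Now let
$$O=\Big\{\max_i\mathbb P(O'\mid Z_{\le i})\ge1/2\Big\}.$$
Then $O\supseteq O'$ and $\mathbb P(O)\le2\,\mathbb P(O')\le20\,w\cdot\epsilon$.

Take $z\notin O$ and any $b$. Given $Z_{\le b}=z_{\le b}$, the variable $g_b^\leftarrow$ equals the constant $g_b^\to(z)$ with probability above $1/2$. Since $g_b^\leftarrow$ depends only on $Z_{\ge b}$, this conditional law is also its law given $Z_b=z_b$. Hence $\phi_b(z_b)=g_b^\to(z)=h_b(z)$. Minimize over $w$. □

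The source paper proves optimality of its program for a variance relaxation. For the joint program, a single fitted model realizes any prescribed error bounds and attains the value up to a constant.

**Theorem 3 (Smooth witnesses).** *For every identifying pattern and every $\epsilon\ge0$, there are independent two-dimensional blocks, a smooth diffeomorphism $h$, and smooth embedding signatures such that $L_t=1$ and $\mathbb P(e_t\ne0)\le\epsilon_t$ for all $t$, while every blockwise $\Psi$ satisfies*
$$\mathbb P(\|h-\Psi\|\ge1)\ge\tfrac1{45}\min\{1,\mathcal J(\epsilon)\}.$$

*Proof.* Put $s=\min\{1,\mathcal J(\epsilon)\}$. LP duality and scaling give numbers $u_{bc}\ge0$, for $b\ne c$, with
$$\sum_{b\ne c}u_{bc}=s,\qquad\sum_{b\in S_t,\,c\notin S_t}u_{bc}\le\epsilon_t.$$
Let $Z_b=(X_b,W_b)$, with $X_b$ uniform on $(0,1)$ and $W_b$ standard normal, all independent. For each $c$, choose disjoint intervals $I_{bc}\subset(0,1)$ of lengths $u_{bc}/4$. Let $\chi_{bc}\ge0$ be smooth, supported in $I_{bc}$, and equal to $2$ on at least half of it. Set
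$$\xi_b=\sum_{c\ne b}\chi_{bc}(X_c),\qquad h_b=(X_b,W_b+\xi_b).$$
Let $\widetilde r_t$ be the identity. Let $r_t$ be the same shear on $S_t$, with the sum restricted to $c\in S_t$. All these maps are diffeomorphisms, and $\mathbb P(e_t\ne0)\le\epsilon_t/4$.

Given $\Psi$, let $H_b$ be the event that the second coordinate of $\Psi_b(Z_b)$ is at least $W_b+1$. Put $H=\bigcup_bH_b$ and $\ell=\mathbb P(\|h-\Psi\|\ge1)$. The event $E=\{\max_b\xi_b\ge2\}$ has probability at least $1-e^{-s/8}\ge s/9$. The distance is at least one on $E\setminus H$, so
$$\ell\ge s/9-\mathbb P(H).$$

The distance is also at least one on each $H_b\cap\{\xi_b=0\}$. All the $\xi_b$ vanish with probability at least $3/4$. If $\mathbb P(H)\ge1/2$, it follows that $\ell\ge1/4$. Otherwise, the event that $\xi_b=0$ and no $H_c$ with $c\ne b$ occurs has probability at least $1/4$, and it is independent of $Z_b$. Its intersections with $H_b$ are disjoint as $b$ varies. In both cases $\ell\ge\mathbb P(H)/4$. Combining the two bounds gives $5\ell\ge s/9$. □

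## 4 APPROXIMATE SIGNATURES WITH OUTLIERS

Continuous models also make small errors on reliable inputs. The next result keeps the two kinds of error separate, and the size of the outliers never enters.

**Theorem 4 (Robust joint specificity).** *Suppose the pattern is identifying and (2) holds. For every joint cover $w$ there is a set $O$, determined by $w$, the sets $O_t$ and the latent law, such that*
$$\mathbb P(O)\le2^{10}\,w\cdot\epsilon,\qquad\mathbb E\big[\|h-\Phi\|^2;O^c\big]\le2^{23}\,w\cdot a.$$

Conditional medians can now drift, so Lemma 2 needs a quantitative replacement.

**Lemma 5 (Median drift).** *In the setting with one function, let $G=\{\max_iV_i\le2^{-7}\}$. Every median $m$ of $F$ satisfies*
$$\mathbb E[(F-m)^2;G]\le2^{18}\,\mathbb EU.$$

*Proof.* Assume $\mathbb EU<\infty$. Let $m_0=m$, and let $m_i=\operatorname{med}(F\mid X_{\le i})$ for $i\ge1$, so that $m_n=F$. For $\tau>0$, put $\kappa_i=V_i+U_i/\tau^2$. If $\psi:\mathbb R\to[0,1]$ is $1/\tau$-Lipschitz, then $\sum_tw_t\mathbb E_i\rho_t^2\le\kappa_i$.

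*Concentration.* Let $\psi$ rise linearly from $0$ at $m_i$ to $1$ at $m_i+\tau$. It vanishes with conditional probability at least $1/2$. Therefore $\operatorname{Var}_i\psi(F)\ge\frac12\mathbb P_i(F\ge m_i+\tau)$. By (5) and the reflected argument,
$$\mathbb P_i(|F-m_i|\ge\tau)\le4\kappa_i. \tag{8}$$

*Jumps.* We claim that
$$\kappa_{i-1},\kappa_i\le1/64\quad\Longrightarrow\quad|m_i-m_{i-1}|\le3\tau. \tag{9}$$
Suppose $m_i>m_{i-1}+3\tau$. Let $\psi$ rise from $0$ to $1$ on $[m_{i-1}+\tau,m_{i-1}+2\tau]$. By (8), $\mathbb E_{i-1}\psi(F)\le1/16$ and $\mathbb E_i\psi(F)\ge15/16$. But (6) with $q=2$ gives $|\Delta_i\psi(F)|\le1/4$, a contradiction. A downward jump is symmetric.

*A tail bound.* Let $\zeta$ be the first $i$ with $V_i>2^{-7}$, or $n+1$ if there is none. Put $m^*=\max_{i<\zeta}|m_i-m|$, with value zero if $\zeta=0$. Fix $\lambda>0$ and take $\tau=\lambda/4$. Let $\sigma$ be the first $i<\zeta$ with $|m_i-m|>\lambda$. This is a stopping time, and it is finite exactly when $m^*>\lambda$.

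Consider the event that $\sigma<\infty$ and $U_{\sigma-1},U_\sigma\le2^{-7}\tau^2$. It is determined at time $\sigma$. On it, (9) gives $|m_\sigma-m|\le7\lambda/4$. If also $m^*>2\lambda$, then some $j>\sigma$ has $|m_j-m_\sigma|>\tau$, and hence
$$\mathbb P_j(|F-m_\sigma|\ge\tau)\ge1/2.$$
By (8) and Doob's inequality, this happens with conditional probability at most $8\kappa_\sigma\le1/8$. Applying Doob's inequality to $U_i$ as well gives
$$\mathbb P(m^*>2\lambda)\le\tfrac18\,\mathbb P(m^*>\lambda)+2^{11}\,\mathbb EU/\lambda^2.$$
Thus $N(\lambda)=\lambda^2\mathbb P(m^*>\lambda)$ satisfies $N(2\lambda)\le N(\lambda)/2+2^{13}\mathbb EU$. Since $N(\lambda)\to0$ as $\lambda\to0$, iteration gives $N\le2^{14}\mathbb EU$. On $G$ we have $|F-m|\le m^*$, so
$$\lambda^2\,\mathbb P(|F-m|\ge\lambda,\ G)\le2^{14}\,\mathbb EU. \tag{10}$$

*Truncation.* For $j\in\mathbb Z$ and either sign, let
$$\theta_j^\pm(y)=\min\{(\pm(y-m)-2^j)_+,\,2^j\}.$$
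Zero is a median of $\theta_j^\pm(F)$. Apply (10) to $\theta_j^\pm(F)$ and $\theta_j^\pm(F_t)$ with $\lambda=2^j$. The set $G$ is unchanged. Writing $U^{j,\pm}$ for the corresponding $U$, we obtain
$$4^j\,\mathbb P(\pm(F-m)\ge2^{j+1},\ G)\le2^{14}\,\mathbb EU^{j,\pm}.$$
The functions $\theta_j^\pm$ are $1$-Lipschitz and vary on disjoint open intervals, so $\sum_{j,\pm}U^{j,\pm}\le U$. Also,
$$(F-m)^2\le\sum_{j,\pm}4^{j+2}\,1\{\pm(F-m)\ge2^{j+1}\}.$$
Summation proves the lemma. □

*Proof of Theorem 4.* Define $O'$ by (7) with $\eta=2^{-7}$, and let $O=\{\max_i\mathbb P(O'\mid Z_{\le i})>1/4\}$. Then $O\supseteq O'$ and $\mathbb P(O)\le2^{10}w\cdot\epsilon$.

Fix a scalar coordinate $F$ of $h_b$. Let $F_t,g^\to,g^\leftarrow,\phi$ be the corresponding coordinates of $f_t$ and of the maps in (4). Put
$$u_F=\sum_{t:\,b\in S_t}w_t\,\mathbb E[(F-F_t)^2;O_t^c].$$
By (2), $\sum_Fu_F\le w\cdot a$, where the sum runs over all scalar coordinates of $h$.

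Apply Lemma 5 conditionally on $Z_{\le b}$, and again in reverse order conditionally on $Z_{\ge b}$. Both $\mathbb E[(F-g^\to)^2;(O')^c]$ and $\mathbb E[(F-g^\leftarrow)^2;(O')^c]$ are at most $2^{18}u_F$.

Given $Z_{\le b}$, the value $g^\to$ is constant and $\phi$ is a median of $g^\leftarrow$. Hence $|g^\to-g^\leftarrow|\ge|g^\to-\phi|$ with conditional probability at least $1/2$. Wherever $\mathbb P(O'\mid Z_{\le b})\le1/4$, it follows that
$$(g^\to-\phi)^2\le4\,\mathbb E\big[(g^\to-g^\leftarrow)^21_{(O')^c}\mid Z_{\le b}\big].$$
Therefore $\mathbb E[(g^\to-\phi)^2;O^c]\le16\cdot2^{18}u_F$. The triangle inequality in $L^2$ gives $\mathbb E[(F-\phi)^2;O^c]\le25\cdot2^{18}u_F$. Sum over $F$. □

### 4.1 ERRORS WITHOUT A SECOND MOMENT

**Corollary 6 (Truncated losses and low moments).** *Suppose the pattern is identifying and each fitted signature has an $L_t$-Lipschitz inverse. Let $\ell(y)=\min\{y^2,\lambda^2\}$ with $\lambda>0$, or $\ell(y)=y^p$ with $0<p\le2$. Then every joint cover satisfies*
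$$\mathbb E\,\ell(\|h-\Phi\|)\le2^{23}\sum_tw_t\,\mathbb E\,\ell(L_t\|e_t\|).$$

*Proof.* Take $O_t=\{L_t\|e_t\|>\lambda\}$ and $\epsilon_t=\mathbb P(O_t)$. By (3), $\lambda^2\epsilon_t+a_t$ is the truncated loss of task $t$, so Theorem 4 gives the first case. The map $\Phi$ does not depend on $\lambda$. For $p<2$, integrate using
$$\int_0^\infty\min\{y^2,\lambda^2\}\,\lambda^{p-3}\,d\lambda=\frac{2y^p}{p(2-p)}.$$
For $p=2$, let $\lambda\to\infty$. □

Theorem 3 shows that the truncated bound has the right order for every pattern. The range of $p$ is also optimal. Take standard normal blocks, singleton tasks and identity signatures, with $h_1=Z_1$ and $h_b=Z_b+Z_1$ for $b>1$. For $p>2$, every blockwise map has loss at least $(B-1)^{p/2}$, while the task losses sum to $O_p(B)$.

### 4.2 LATENT LAWS CLOSE TO A PRODUCT

The source paper handles dependence through global upper and lower bounds on a density ratio. Outlier sets let us discard the region where those bounds fail. This admits weakly correlated Gaussians and laws whose support has holes.

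**Corollary 7 (Total variation).** *Suppose the pattern is identifying and (2) holds under a law $P$ within total variation $\theta$ of a product law $Q$. For every joint cover, there are a set $O$ and a blockwise map $\Psi$ with*
$$P(O)\le2^{13}\sum_tw_t(\epsilon_t+\theta),\qquad\mathbb E_P[\|h-\Psi\|^2;O^c]\le2^{25}\,w\cdot a.$$

*Proof.* Let $p,q$ be densities with respect to a common measure. Then $Q(p<q/2)\le2\theta$ and $P(p>2q)\le2\theta$. Add $\{p<q/2\}$ to every $O_t$. Now (2) holds under $Q$ with parameters $2(\epsilon_t+\theta)$ and $2a_t$. Apply Theorem 4 under $Q$, and add $\{p>2q\}$ to the resulting set. Outside $\{p>2q\}$, returning to $P$ costs a factor of two. Finally, use $\sum_tw_t\ge1$. □

## 5 THE COST OF PARTIAL IDENTIFICATION

For a general pattern, call $\Psi$ *allowed* if each $\Psi_b$ depends only on $z_{A_b}$. The variance argument extends to this setting without loss, by conditioning on $Z_{A_b}$. The outlier bound does not.

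**Theorem 8 (Exponential amplification).**

*(i) Suppose $|A_b|\le k$ for all $b$ and (2) holds. For every joint cover, there are a set $O$ and an allowed map $\Psi$ with*
$$\mathbb P(O)\le2^{23}(k+1)^24^k\,w\cdot\epsilon,\qquad\mathbb E[\|h-\Psi\|^2;O^c]\le2^{36}(k+1)\,w\cdot a.$$

*(ii) There is $c>0$ such that, for all large $k$, some pattern with $|A_b|\le k$ and some bijection $h$ of a finite uniform product space satisfy (2) with $a=0$ and $\sum_t\epsilon_t\le2^{-ck}$, while $\mathbb P(h\ne\Psi)\ge1/4$ for every allowed $\Psi$.*

*Proof of (i).* We first need a maximal inequality. Write $E_R=\mathbb E[\,\cdot\mid Z_R]$. For $g\ge0$, let $\mathcal Mg=\max_RE_Rg$, where $R$ ranges over the sets $[i]\cup A$ with $0\le i\le B$ and $|A|\le k$. We claim
$$\|\mathcal Mg\|_2\le2^{k+1}\|g\|_2. \tag{11}$$

Let $K$ be the best constant. It is finite because the family is finite. Fix a representation $R=[i_R]\cup D_R$ of each set, with $|D_R|\le k$. Given $g,u\ge0$, split $u=\sum_Ru_R$ according to which $R$ first attains $\mathcal Mg$. Then $\langle\mathcal Mg,u\rangle=\langle g,\sum_RE_Ru_R\rangle$.

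Independence gives $E_RE_{R'}=E_{R\cap R'}$. If $i_R\le i_{R'}$, then $R\cap R'=[i_R]\cup D$ for some $D\subseteq D_R$. By symmetry and positivity,
$$\Big\|\sum_RE_Ru_R\Big\|_2^2\le2\sum_R\sum_{D\subseteq D_R}\langle u_R,E_{[i_R]\cup D}\,u\rangle\le2^{k+1}\langle u,\mathcal Mu\rangle\le2^{k+1}K\|u\|_2^2.$$
Thus $K^2\le2^{k+1}K$, which proves (11).

Let $V=\sum_tw_t1_{O_t}$. For an ordering $\pi$ of the blocks, let $O_\pi$ be the event that $E_RV>2^{-7}$ for some prefix $R$ of $\pi$. Then $\mathbb P(O_\pi)\le2^7w\cdot\epsilon$.

Fix a scalar coordinate $F$ of $h_b$, and define $u_F$ as in the proof of Theorem 4. Let $R_\pi$ be the shortest prefix of $\pi$ containing $A_b$. Lemma 5, conditional on this prefix, gives a function $g_\pi(Z_{R_\pi})$ with
$$\mathbb E[(F-g_\pi)^2;O_\pi^c]\le2^{18}u_F.$$

Now regard the orderings as new tasks. Each $c\notin A_b$ lies outside $R_\pi$ for a fraction $1/(|A_b|+1)$ of them. The weights $(k+1)/B!$ therefore satisfy the covering condition. Put
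$$V'=\frac{k+1}{B!}\sum_\pi1_{O_\pi},\qquad O=\{\mathcal MV'>2^{-7}\}.$$
Neither depends on $b$. Since $V'\le k+1$, we have $\mathbb E(V')^2\le2^7(k+1)^2\,w\cdot\epsilon$. Markov's inequality and (11) give the bound on $\mathbb P(O)$.

Apply Lemma 5 to the new tasks, conditionally on $Z_{A_b}$, revealing the other blocks in increasing order. Every conditional expectation of $V'$ that occurs is at most $\mathcal MV'$. Hence
$$\mathbb E\big[(F-\operatorname{med}(F\mid Z_{A_b}))^2;O^c\big]\le2^{36}(k+1)u_F.$$
Sum over $F$. □

*Proof of (ii).* We pair almost all inputs so that every path between partners, within the subcube they span, meets one very small set.

There is $\beta>0$ such that, for every large even $n$, some $3$-regular graph on $n$ vertices has at least $\beta n$ edges across every bisection (Bollobás, 1988). Fix such a graph and put $r=\lceil5/(2\beta)\rceil$.

*The small set.* Give each vertex $v$ independent uniform *source bits* $s_{v,\gamma}$, indexed by $\gamma\in\mathbb F_2^{3r}$. There are $N=8^rn$ source bits. The syndromes
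$$x_v=\sum_\gamma s_{v,\gamma}\,\gamma$$
are independent and uniform. Split $x_v$ into three $r$-bit labels, one for each incident edge. Call an edge *tied* if its two labels agree, and let $Y$ be the event that at least $\beta n$ edges are tied. A union bound over sets of edges gives
$$\mathbb P(Y)\le2^{3n/2}\,2^{-r\beta n}\le2^{-n}.$$

*The pairing.* Obtain $x'$ from $x$ by exchanging the two labels on every edge, and put $\alpha_v(s)=x_v+x'_v$. Obtain $s'$ from $s$ by flipping the $n$ bits $s_{v,\alpha_v(s)}$. Its syndrome is $x'$. Thus $s\mapsto s'$ is an involution without fixed points, and it preserves $Y$.

If exactly half of these $n$ bits are flipped, every edge between a flipped and an unflipped vertex is tied. Every such halfway point therefore lies in $Y$.

*The representation.* For each $\alpha\in(\mathbb F_2^{3r})^n$, let $D_\alpha=\{(v,\alpha_v)\}_v$. Join two source configurations in $Y^c$ when they differ in a single bit belonging to $D_\alpha$. Number the components of this graph by distinct elements of $\mathbb Z_{2^N}$. Let $F_\alpha(s)$ be the component number, with $F_\alpha=0$ on $Y$. A path from $s$ to $s'$ along bits of $D_{\alpha(s)}$ must visit a halfway point. Consequently,
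$$F_{\alpha(s)}(s)\ne F_{\alpha(s)}(s')\qquad\text{for all }s\notin Y. \tag{12}$$
The blocks are the source bits together with one uniform $Z_\alpha\in\mathbb Z_{2^N}$ for each $\alpha$. Let $h$ fix the source bits and set $h_\alpha=Z_\alpha+F_\alpha(s)$. This is a bijection.

*The tasks.* For each source bit $j$, let $S_j$ consist of all other source bits and all $\alpha$ with $j\in D_\alpha$. Flipping bit $j$ between two points of $Y^c$ leaves $h_{S_j}$ unchanged. Hence (2) holds with $O_j=Y$ and $a_j=0$.

The allowed sets are $A_j=\{j\}$ and $A_\alpha=\{\alpha\}\cup\{j:j\notin D_\alpha\}$. They have at most $N$ elements.

Pair inputs by replacing $s\notin Y$ with $s'$ and keeping every $Z_\alpha$ fixed. Partners agree on $A_{\alpha(s)}$, but by (12) they have different values of $h_{\alpha(s)}$. An allowed map is therefore wrong on at least one member of each pair, and
$$\mathbb P(h\ne\Psi)\ge(1-2^{-n})/2\ge1/4.$$
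Finally, $\sum_j\epsilon_j\le N2^{-n}$. Take the largest even $n$ with $8^rn\le k$. □

## 6 DESIGNING AND TESTING A WHOLE REPRESENTATION

Let $\mu$ be any distribution on subsets of $[B]$, and let $h:[q]^B\to[q]^B$ with $q\ge2$. The associated *direct product test* draws $S\sim\mu$ and a uniform $z$. It resamples the coordinates outside $S$ to obtain $z'$, and rejects if $h_S(z)\ne h_S(z')$. Its soundness $s(\mu)$ is the largest constant such that, for every $h$,
$$\mathbb P(\text{reject})\ge s(\mu)\min_{\Psi\text{ blockwise}}\mathbb P(h\ne\Psi).$$

**Corollary 9 (Pairs determine soundness).** *Let $\delta=\min_{b\ne c}\mu(b\in S,\ c\notin S)$. Then $\delta/20\le s(\mu)\le\delta$.*

*Proof.* For each $S$, fix the resampled coordinates at a value minimizing the rejection probability. This gives a function $f_S$ whose failure probability is at most the rejection probability given $S$. If $\delta>0$, then $\mu/\delta$ is a joint cover, and Theorem 1 gives the lower bound.

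For the upper bound, take a pair $(b,c)$ attaining $\delta$. Set $h_b=z_c$ and leave the other coordinates unchanged. The distance from blockwise maps is $1-1/q$, and the rejection probability is $\delta(1-1/q)$. □

**Logarithmically many tasks give constant amplification.** Choose $T>64\ln B$ supports independently and uniformly. By Hoeffding's inequality, some outcome has $|T_{bc}|\ge T/8$ for all $b\ne c$. The weights $8/T$ are then a joint cover. If the tasks are exact apart from outliers of average probability $\bar\epsilon$, all $B$ blocks are unmixed outside a set of probability $160\bar\epsilon$. Even the source paper's minimal Sperner design, with $B=\binom T{\lfloor T/2\rfloor}$, gives $20T\bar\epsilon$. With equal failure probabilities, a union of one-block bounds gives at best $B\bar\epsilon$ in either design.

**When labels suffice.** Suppose the labels are deterministic functions of their supports, the code is discrete, and the fitted heads are injective. Then $O_t$ can be the set of misclassified inputs. Theorem 1 turns upper confidence bounds on ordinary test errors into an upper confidence bound on mixing, without observing the factors.

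**Limitations.** The supports must be correct, and the block functions are not shown to be invertible. The constants in Sections 4 and 5 are too large for numerical certification. Theorem 8 is a worst case over patterns, leaves the base of the exponential open, and uses discrete factors for its lower bound. For stochastic labels, signature errors still have to be estimated.

## 7 CONCLUSION

For an identifying pattern, the joint fractional cover determines, up to universal constants, how often task failures can mix any part of a representation. The same weights control the error that remains on the other inputs. When the pattern leaves each block free to depend on $k$ factors, failures can be amplified exponentially in $k$, and no faster.
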